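\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title[Causal duality by a greedy construction]{Causal Monge-Kantorovich problems and their duality, by a greedy construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} {\small We give a short proof of Lassalle's duality theorem for causal optimal transport, in its full generality: two Polish spaces, arbitrary filtrations and marginals, a lower semicontinuous cost with values in $[0,+\infty]$, and a bounded continuous potential on the target space. An optimal causal plan is obtained as a limit of empirical measures, whose points are chosen one at a time. The proof uses neither the classical Kantorovich duality, nor any minimax or separation theorem. It gives primal attainment and the compactness of the set of causal plans as well.}

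\bigskip

Causal optimal transport studies couplings in which the past of the target does not anticipate the future of the source. Lassalle \cite{Las} formulated it for two filtered Polish spaces $E$ and $S$, carrying Borel probabilities $\eta$ and $\nu$. The main theorem of this general theory (Theorem~2 of \cite{Las}, with Corollary~1 there for the attainment) is the identity
\begin{equation}\label{main}
\min_{\gamma\in\Pi_c(\eta,\nu)}\int c\,d\gamma
=\sup\left\{\int g\,d\nu \;\middle|\; g\in C_b(S),\ h\in\cH_{\eta,\nu},\ g+h\le c\right\},
\end{equation}
for every lower semicontinuous (l.s.c.) cost $c:E\times S\to[0,+\infty]$. Here $\Pi_c(\eta,\nu)$ is the set of \emph{causal transference plans}, and $\cH_{\eta,\nu}$ is a space of bounded, generally discontinuous, functions which test causality. The inequality $g(y)+h(x,y)\le c(x,y)$ is required at every point. The purpose of this note is to prove (\ref{main}) directly.

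The proof in \cite{Las} has four stages. The compactness of $\Pi_c(\eta,\nu)$ is derived from weak $L^1$ convergence of kernels. The cost is reduced to a bounded continuous one. A minimax theorem moves the constraint into the cost. Finally, the classical Kantorovich duality is extended to the discontinuous costs which result.

Later work treats several variants. Zaev \cite{Zaev} combines the classical duality with a minimax theorem, for continuous linear constraints. Acciaio, Backhoff-Veraguas and Zalashko \cite[Section~5]{ABZ} also start from an extension of the classical duality, for a stronger notion of causality and under a continuity assumption on the source measure. In discrete time, duality is proved in \cite{BBLZ} under a continuity assumption on kernels. Eckstein and Pammer \cite{EP} dispense with this assumption by refining the Polish topology. Kr\v{s}ek and Pammer \cite{KP} obtain measurable costs and dual attainment in discrete time, which we do not consider. For compactness and primal attainment alone, Jiang and Lim \cite[Section~3]{JL} give a short proof for general filtrations, from a lemma of Beiglb\"ock and Lacker \cite{BL} on sequences of plans with fixed marginals.

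We do not pass through the unconstrained transport problem. If $D$ is the right-hand side of (\ref{main}) and $\varphi$ is any linear combination of the constraints, then $\inf(c+\varphi)\le D$, by the definition of $D$. We choose points one after another, each nearly minimizing $c+\varphi$, where the coefficients of $\varphi$ are the constraint errors accumulated so far. Expanding a square shows that the empirical measure of these points almost satisfies the constraints, at a cost barely exceeding $D$. A weak limit of such measures is a causal plan of cost at most $D$, which proves duality and attainment at once. Thus the last three stages above, together with the two duality theorems they invoke, are replaced by one telescoping sum. Only one passage to the limit remains, and it also gives compactness.

The rule for choosing points is known in other fields. It is the \emph{drift-plus-penalty} rule of network optimization (see Neely \cite{Neely}), a relative of Blackwell's approachability strategy \cite{Bla} and of Welling's herding \cite{Wel}. The idea of replacing the Hahn--Banach theorem by a quadratic penalty in transport duality is due to Korman, McCann and Seis \cite{KMS}, who treat capacity-constrained transport on Euclidean spaces through minimizers of a penalized problem and their Euler--Lagrange equations. Our contribution is to use the greedy rule to prove (\ref{main}). This requires a limit lemma for measures whose marginals are not fixed, and may be singular with respect to $\eta$ and $\nu$.

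Section~\ref{s1} fixes the notation and lists the textbook facts we use. Section~\ref{s2} contains the whole proof of (\ref{main}). Section~\ref{s3}, which is not needed for it, adapts the argument to the stronger notion of causality. The applications of \cite{Las} to stochastic control and stochastic differential equations are not revisited.

\section{Preliminaries and notation}\label{s1}

\subsection{Framework}
We fix Polish spaces $E$ and $S$, Borel probabilities $\eta$ on $E$ and $\nu$ on $S$, and filtrations $(\cB_t(E))_{t\in I}$ and $(\cB_t(S))_{t\in I}$ of the Borel sigma-fields. The order on $I$ plays no role. We write $\cB_t(E)^\eta$ for the sigma-field generated by $\cB_t(E)$ and the $\eta$-negligible subsets of $E$. As in \cite{Las}, we add an index $t_0\notin I$, with $\cB_{t_0}(E)=\{\emptyset,E\}$ and $\cB_{t_0}(S)=\{\emptyset,S\}$.

The integral $\int u\,dm$ is written $m(u)$. Functions on $E$ or on $S$ are also regarded as functions on $E\times S$. For instance, if $a:E\to\mathbb{R}$ and $A\subset S$, then $a1_A$ is the function $(x,y)\mapsto a(x)1_A(y)$.

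\subsection{Plans and kernels}
Let $\cP_Z$ be the set of Borel probabilities on a Polish space $Z$, with the metrizable topology of weak convergence. Let $\Pi(\eta,\nu)$ be the set of $\gamma\in\cP_{E\times S}$ with marginals $\eta$ and $\nu$. Each such plan has a disintegration $\gamma(dx,dy)=\eta(dx)\Theta^x_\gamma(dy)$.

\subsection{Weak convergence}
We use the following facts about a Polish space $Z$ (see \cite{Bil} and \cite[Chapter~II]{Par}).
\begin{enumerate}[(a)]
\item There is a countable set $F\subset C_b(Z)$ which \emph{determines convergence}: if $m_n,m\in\cP_Z$ and $m_n(f)\to m(f)$ for all $f\in F$, then $m_n\to m$.
\item For $m\in\cP_Z$ and $p=1,2$, the space $L^p(m)$ is separable, and $C_b(Z)$ is dense in it.
\item (Prohorov.) A subset of $\cP_Z$ is relatively compact if and only if it is tight.
\item (Portmanteau.) Let $m_n\to m$. Then $m(u)\le\liminf m_n(u)$ for every l.s.c.\ $u:Z\to[0,+\infty]$, and $m_n(u)\to m(u)$ for every bounded Borel $u$ which is continuous at $m$-almost every point.
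\end{enumerate}

\section{Causal plans, and the proof of the duality theorem}\label{s2}

Causality is a family of linear constraints (Lemma~\ref{linear}). Countably many constraints, satisfied only asymptotically, are enough to produce a causal plan in the limit (Lemma~\ref{limit}). Any finite number of them can be almost satisfied at almost the dual value (Lemma~\ref{greedy}). Theorem~\ref{duality} follows by combining these statements.

\subsection{Definitions, compactness}
The next two definitions are equivalent to Definitions~1 and~2 of \cite{Las}.

\begin{definition}\label{causal}
A plan $\gamma\in\Pi(\eta,\nu)$ is \emph{causal} if $x\mapsto\Theta^x_\gamma(A)$ is $\cB_t(E)^\eta$-measurable whenever $t\in I$, $A\in\cB_t(S)$ and $\nu(\partial A)=0$. The set of causal plans is denoted by $\Pi_c(\eta,\nu)$.
\end{definition}

\begin{definition}\label{tests}
Let $\cT$ be the set of pairs $(a,A)$ such that, for some $t\in I\cup\{t_0\}$,
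\begin{enumerate}[(i)]
\item $A\in\cB_t(S)$ and $\nu(\partial A)=0$;
\item $a$ is a bounded Borel function on $E$, equal $\eta$-a.s.\ to $X-E_\eta[X\mid\cB_t(E)^\eta]$ for some $X\in L^\infty(\eta)$.
\end{enumerate}
The finite sums of functions $a1_A$, with $(a,A)\in\cT$, form the vector space $\cH_{\eta,\nu}$.
\end{definition}

The following observation is part of Lemma~2 of \cite{Las}. We include its proof.

\begin{lemma}\label{linear}
A plan $\gamma\in\Pi(\eta,\nu)$ is causal if and only if $\gamma(a1_A)=0$ for all $(a,A)\in\cT$.
\end{lemma}

\begin{proof}
Take $t,A,a,X$ as in Definition~\ref{tests}, and put $\theta(x)=\Theta_\gamma^x(A)$. Conditional expectation is self-adjoint, so
\[
\gamma(a1_A)=\eta(a\theta)=\eta\bigl(X\,(\theta-E_\eta[\theta\mid\cB_t(E)^\eta])\bigr).
\]
This vanishes for all $X\in L^\infty(\eta)$ exactly when $\theta$ is $\cB_t(E)^\eta$-measurable. For $t=t_0$ the function $\theta$ is constant, so this index adds no condition.
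\end{proof}

We gather the marginal and causal constraints in one vector space of bounded Borel functions on $E\times S$,
\[
V:=\{\,h+g-\nu(g)\mid h\in\cH_{\eta,\nu},\ g\in C_b(S)\,\}.
\]
By Lemma~\ref{linear}, $\gamma(\varphi)=0$ for all $\gamma\in\Pi_c(\eta,\nu)$ and $\varphi\in V$. Taking $t=t_0$ and $A=S$ shows that $V$ contains $f-\eta(f)$ for \emph{every bounded Borel} function $f$ on $E$.

\begin{lemma}\label{limit}
There is a countable set $V_0\subset V$ with the following property. If $(\gamma_n)\subset\cP_{E\times S}$ and $\gamma_n(\varphi)\to0$ for all $\varphi\in V_0$, then a subsequence of $(\gamma_n)$ converges to an element of $\Pi_c(\eta,\nu)$.
\end{lemma}

\begin{proof}
By (a) and (b), choose countable sets $F\subset C_b(E)$ and $G\subset C_b(S)$ which determine convergence, with $F$ dense in $L^1(\eta)$. By (b), choose also a countable set $\cT_0\subset\cT$ which is dense in $\cT$ when each pair $(a,A)$ is viewed as the point $(a,1_A)$ of $L^2(\eta)\times L^2(\nu)$. Let $V_0$ consist of the functions
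\[
f-\eta(f),\qquad g-\nu(g),\qquad a1_A,\qquad |a-f|-\eta(|a-f|),
\]
for $f\in F$, $g\in G$ and $(a,A)\in\cT_0$.

By the first two families, the marginals of $\gamma_n$ converge to $\eta$ and $\nu$. They are therefore tight, and so is $(\gamma_n)$. Passing to a subsequence, we have $\gamma_n\to\gamma\in\Pi(\eta,\nu)$.

Let $(a,A)\in\cT_0$ and $f\in F$. The function $f1_A$ is continuous outside the $\gamma$-null set $E\times\partial A$. By (d) and the last two families,
\[
|\gamma(f1_A)|=\lim_n|\gamma_n(f1_A)|\le\lim_n\bigl(|\gamma_n(a1_A)|+\gamma_n(|a-f|)\bigr)=\eta(|a-f|).
\]
Hence $|\gamma(a1_A)|\le2\eta(|a-f|)$, and the density of $F$ gives $\gamma(a1_A)=0$. This equality extends from $\cT_0$ to $\cT$, since the bilinear form $(u,v)\mapsto\gamma(uv)$ is continuous on $L^2(\eta)\times L^2(\nu)$ by the Cauchy--Schwarz inequality. By Lemma~\ref{linear}, $\gamma$ is causal.
\end{proof}

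In particular we recover Theorem~1(i) of \cite{Las}.

\begin{theorem}\label{compact}
The set $\Pi_c(\eta,\nu)$ is non-empty, convex and compact.
\end{theorem}

\begin{proof}
It contains $\eta\otimes\nu$, it is convex by Lemma~\ref{linear}, and Lemma~\ref{limit} applies to every sequence in it.
\end{proof}

\subsection{The greedy construction}
Fix an l.s.c.\ function $c:E\times S\to[0,+\infty]$, and let $D\in[0,+\infty]$ be the right-hand side of (\ref{main}). Then
\begin{equation}\label{point}
\inf_{E\times S}\,(c+\varphi)\le D\qquad\text{for all }\varphi\in V.
\end{equation}
Indeed, write $-\varphi=h+g-\nu(g)$. If a real number $r$ satisfies $r\le c+\varphi$ everywhere, then the pair $(g-\nu(g)+r,\,h)$ is admissible in (\ref{main}), and its value is $r$.

\begin{lemma}\label{greedy}
Assume that $D<\infty$. Given $\varphi_1,\dots,\varphi_n\in V$ and $\eps>0$, there is a finitely supported $\gamma\in\cP_{E\times S}$ such that $\gamma(c)\le D+2\eps$, and $|\gamma(\varphi_i)|\le\eps$ for all $i\le n$.
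\end{lemma}

\begin{proof}
Choose $\lambda>0$ so small that $\Phi:=\lambda(\varphi_1,\dots,\varphi_n)$ satisfies $|\Phi|^2\le\eps$ everywhere, for the Euclidean norm. Put $s_0=0\in\mathbb{R}^n$. Given $s_{k-1}$, the function $2\langle s_{k-1},\Phi\rangle$ belongs to $V$. So (\ref{point}) provides a point $z_k\in E\times S$ with
\[
c(z_k)+2\langle s_{k-1},\Phi(z_k)\rangle\le D+\eps .
\]
Put $s_k=s_{k-1}+\Phi(z_k)$. Expanding $|s_k|^2$ gives
\[
c(z_k)+|s_k|^2-|s_{k-1}|^2\le D+2\eps .
\]
Let $\gamma=\frac1N\sum_{k=1}^N\delta_{z_k}$, so that $s_N=N\gamma(\Phi)$. Averaging over $k=1,\dots,N$, we get
\[
\gamma(c)+N\lambda^2\sum_{i=1}^n\gamma(\varphi_i)^2\le D+2\eps .
\]
All terms on the left are non-negative, so any sufficiently large $N$ will do.
\end{proof}

\subsection{Primal attainment and the dual problem}

\begin{theorem}[Lassalle]\label{duality}
For every l.s.c.\ cost $c:E\times S\to[0,+\infty]$, the identity (\ref{main}) holds, and the minimum is attained.
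\end{theorem}

\begin{proof}
Integrating $g+h\le c$ against a causal plan $\gamma$ gives $\nu(g)\le\gamma(c)$, by Lemma~\ref{linear}. Thus every causal plan costs at least $D$, and it remains to find one which costs at most $D$. If $D=+\infty$, take $\eta\otimes\nu$.

Otherwise, enumerate $V_0$ as $\varphi_1,\varphi_2,\dots$, and let $\gamma_n$ be given by Lemma~\ref{greedy} for $\varphi_1,\dots,\varphi_n$ and $\eps=1/n$. By Lemma~\ref{limit}, a subsequence $(\gamma_{n_j})$ converges to some $\gamma\in\Pi_c(\eta,\nu)$. By (d), $\gamma(c)\le\liminf_j\gamma_{n_j}(c)\le D$.
\end{proof}

\begin{remark}
For trivial filtrations, every plan is causal, and $\cH_{\eta,\nu}$ consists of the bounded Borel functions of $x$ with zero $\eta$-mean. The argument then proves the classical Kantorovich duality on Polish spaces, with a bounded Borel potential on $E$ and a bounded continuous one on $S$.
\end{remark}

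\section{The Yamada-Watanabe constraint, and regular filtrations}\label{s3}

Later papers, such as \cite{ABZ} and \cite{JL}, test causality on all sets of $\cB_t(S)$. This is called the \emph{Yamada-Watanabe constraint} in \cite{Las}. The same proof handles it for arbitrary filtrations, with a Borel potential (Proposition~\ref{yw}). For the regular filtrations of \cite{Las}, the potential can again be taken continuous (Corollary~\ref{regular}).

\subsection{Arbitrary filtrations}
Define $\Pi_{YW}(\eta,\nu)$ and $\cH_\eta$ by deleting the condition $\nu(\partial A)=0$ from Definitions~\ref{causal} and~\ref{tests}, respectively.

\begin{proposition}\label{yw}
For every l.s.c.\ cost $c:E\times S\to[0,+\infty]$,
\[
\min_{\gamma\in\Pi_{YW}(\eta,\nu)}\gamma(c)=\sup\{\,\nu(g)\mid g\text{ bounded Borel on }S,\ h\in\cH_\eta,\ g+h\le c\,\}.
\]
\end{proposition}

\begin{proof}
Repeat Section~\ref{s2} with the enlarged set $\cT$, and with bounded Borel $g$ in the definitions of $V$ and $D$. The condition $\nu(\partial A)=0$ was used only in Lemma~\ref{limit}, to obtain $\gamma_n(f1_A)\to\gamma(f1_A)$. To obtain this now, take $G$ dense in $L^1(\nu)$, and add to $V_0$ the functions $|1_A-g|-\nu(|1_A-g|)$, for $(a,A)\in\cT_0$ and $g\in G$. Since $\gamma_n(fg)\to\gamma(fg)$, we have
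\[
\limsup_n|\gamma_n(f1_A)-\gamma(f1_A)|\le2\,\nu(|1_A-g|)\sup_E|f|,
\]
and the right-hand side can be made arbitrarily small.
\end{proof}

\subsection{Regular filtrations}
The next statement contains Corollary~2 of \cite{Las}.

\begin{corollary}\label{regular}
Assume that for each $t\in I$ there is a continuous map $\rho_t:S\to S$ which generates the sigma-field $\cB_t(S)$. Then $\Pi_{YW}(\eta,\nu)=\Pi_c(\eta,\nu)$, and the supremum in Proposition~\ref{yw} may be restricted to $g\in C_b(S)$.
\end{corollary}

\begin{proof}
The sets $A\in\cB_t(S)$ with $\nu(\partial A)=0$ form an algebra. If $C\subset S$ is closed and non-empty, this algebra contains $\{y\mid \operatorname{dist}(\rho_t(y),C)\le r\}$ for all but countably many $r>0$. These sets decrease to $\rho_t^{-1}(C)$ as $r\downarrow0$, so the algebra generates $\cB_t(S)$. The sets $A$ for which $x\mapsto\Theta^x_\gamma(A)$ is $\cB_t(E)^\eta$-measurable form a monotone class, and the first claim follows. The second follows from Theorem~\ref{duality}, since $\cH_{\eta,\nu}\subset\cH_\eta$.
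\end{proof}

\end{document}
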